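# Near-Optimal Robust Density Estimation for Mixtures of Many Spherical Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a mixture of $k$ identity-covariance Gaussians in $\mathbb R^n$ from a distribution that is $\varepsilon$-close to it in total variation. Error $O(\varepsilon)$ is attainable with polynomially many samples. However, the $\mathrm{poly}(n,k)$-time density estimator of Diakonikolas and Kane [DK24] requires clean data and means in a ball of radius $O(\sqrt{\log k})$.

For every fixed $\delta>0$, we give a $\mathrm{poly}(n,k,1/\varepsilon)$-time algorithm with squared Hellinger error $O(\sqrt k\,\varepsilon\,(k/\varepsilon)^{\delta})$, for arbitrary means and weights. The factor $\sqrt k$ is essentially optimal for Statistical Query (SQ) algorithms: saving a factor $(k/\varepsilon)^\delta$ over $\sqrt k\,\varepsilon$ requires complexity $n^{\Omega(\log(k/\varepsilon))}$. Thus efficient SQ learning breaks down at contamination $k^{-1/2}$.

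Both bounds come from determining which sets of components the outliers can hide. Up to factors $(k/\varepsilon)^{\delta}$, they are the sets whose weights have $\ell_2$ norm at most $\varepsilon$.

## 1 Introduction

Mixtures of spherical Gaussians are among the most basic models in unsupervised learning. A *$k$-mixture* is a distribution $M=\sum_{i=1}^k w_i\,\mathcal N(\mu_i,I_n)$. We consider *robust density estimation*: given samples from an arbitrary $P$ with $d_{\rm TV}(P,M)\le\varepsilon$, output a distribution close to $M$.

Statistically, polynomially many samples give error $O(\varepsilon)$ [ABH+18]. Computationally, the known robust density estimators run in polynomial time only for constant $k$ [DKK+16, LM21, BDJ+22].

For large $k$, progress has come from the implicit moment method of Liu and Li [LL22]. It works with tensors of nearly logarithmic order without writing them down. Diakonikolas and Kane [DK24] extended it to density estimation for means in a ball of radius $O(\sqrt{\log k})$, and described the unrestricted case as a longstanding open problem. Neither work allows outliers. This leaves the question of how much contamination a $\mathrm{poly}(n,k)$-time algorithm can tolerate, and at what cost in error.

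We answer this question up to arbitrarily small polynomial factors. Throughout, $K:=k/\varepsilon$.

**Theorem 1 (Informal version of Theorems 5 and 12).** *Fix $\delta>0$. Arbitrary $k$-mixtures can be robustly learned to squared Hellinger error $O(\sqrt k\,\varepsilon K^{\delta})$ in time $\mathrm{poly}(n,K)$. For $n\ge K^3$, an SQ algorithm with error $\frac1{20}\min\{1,\sqrt k\,\varepsilon K^{-\delta}\}$ needs $2^{n^{\Omega(1)}}$ queries or a query of tolerance $n^{-\Omega(\log K)}$.*

In particular, for any constant $c>0$, contamination $k^{-1/2-c}$ permits error $o(1)$ in polynomial time. Contamination $k^{-1/2+c}$ makes a small constant error SQ-hard. These two statements also hold in total variation. Since $\varepsilon$ is only an upper bound on the contamination, the algorithm also removes the radius assumption of [DK24] for clean data.

The factor $\sqrt k$ comes from a sharper statement about the means. For $S\subseteq[k]$, let $\|w_S\|_2=(\sum_{i\in S}w_i^2)^{1/2}$. In polynomial time we locate all means to within $O(\sqrt{\log K})$, except for a set $S$ with $\|w_S\|_2\le\varepsilon K^\delta$ (Theorem 8). Conversely, any set with $\|w_S\|_2\le\varepsilon K^{-\delta}$ can be hidden (Theorem 5). With equal weights, outliers that have the mass of $m\le\sqrt k$ components can therefore hide about $m^2$ components.

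### 1.1 Techniques

The lower bound uses the hidden-subspace method of [DKS17]. Placing components in orthogonal directions makes their low-degree Hermite coefficients add in $\ell_2$. A small low-degree part can then be cancelled exactly by a bounded correction, which the outliers supply.

The principle that small low-degree weight can be removed while preserving boundedness is due to Dachman-Soled et al. [DFT+15] on the hypercube, and to Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [HSSV22] in Gaussian space. We use an $L^\infty$ version, proved by duality as in [OZ18, DKPZ21].

The algorithm uses the nested projections of [LL22, DK24], which represent the span of the tensors $\mu_i^{\otimes t}$ implicitly. We add three steps.

- **(a) Robust projections.** We estimate each projected moment matrix to Frobenius error nearly $\varepsilon$. Distant components may have large total weight, so they cannot be counted as outliers. We filter two independent copies of each sample separately, which bounds their moments while keeping their contribution positive semidefinite and of low rank.
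- **(b) Locating the means.** Random contractions of the projections give directions that point towards the means. We move a list of centers along these directions. Its Voronoi cells divide the outliers among the centers, so their losses add up to about $\varepsilon$.
- **(c) Square roots.** We use the projections to approximate the square root of each component's density. This function has unit norm, so projection errors are not amplified by a large likelihood ratio. The resulting densities form a convex family, over which we maximize likelihood.

### 1.2 Related work

Separated spherical mixtures can be learned in quasi-polynomial time by methods that also tolerate outliers [HL18, KSS18, DKS18]. Dmitriev et al. [DBT+24] treat outliers that outnumber small components, again in quasi-polynomial time at separation $\sqrt{\log k}$. For clean data without separation, [DK20] gives a quasi-polynomial density estimator. The SQ lower bound of [DKS18] for list-decodable mean estimation hides one component behind a much larger mass of outliers. In our construction, the hidden components far outweigh the outliers.

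Several of our tools are standard:

- spectral filtering [DKK+16], and the use of higher moments to approach error $\varepsilon$ [HL18, KSS18];
- Gaussian cloning (see [BBH18]) and random Gaussian contractions of tensors (see [BKS15]);
- positive semidefinite density models [MBR20], and the first-order condition for mixture likelihoods [Lin83].

### 1.3 Organization

Section 3 proves the lower bounds. Section 4 locates the means, and Section 5 gives the density estimator. Appendix A discusses tightness, and Appendix B contains two supporting proofs.

## 2 Preliminaries

### 2.1 Robust estimation and Statistical Queries

We write $|\cdot|$ for the Euclidean norm and $\|\nu\|_1$ for the total variation norm of a signed measure, so $d_{\rm TV}(P,M)=\frac12\|P-M\|_1$. The squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le\|p-q\|_1$.

The learner knows $k$ and $\varepsilon\le1/2$. Our lower bounds hold already for *Huber contamination*, where $P=(1-\varepsilon)M+\varepsilon Q$. An *SQ algorithm* accesses $P$ by submitting functions $q:\mathbb R^n\to[-1,1]$ and receiving $\mathbb E_Pq$ up to an additive tolerance.

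Constants may depend on $\delta$. We assume that $K$ is sufficiently large in terms of $\delta$; for upper bounds, this can be arranged by adding components of weight zero. "With high probability" means with probability $1-o(1)$ as $K\to\infty$. Running times count real arithmetic operations, with Gaussian sampling and eigendecomposition treated as exact. A sampler for a measure of mass less than one returns a null symbol with the remaining probability.

### 2.2 Functions in Gaussian space

Let $\gamma$ be the standard Gaussian measure in the relevant dimension. Norms and inner products of functions are with respect to $\gamma$. Let $\mathrm{Low}_d$ be the orthogonal projection onto polynomials of degree at most $d$.

**Fact 2.** *Let $p$ have degree at most $d$, and let $g\sim\gamma$.*

1. *For $q\ge2$, $\|p\|_q\le(q-1)^{d/2}\|p\|_2$. Moreover, $\|p\|_2\le3^d\|p\|_1$.*
2. *For any $f\ge0$, $\mathbb Ef(g+v)\le e^{|v|^2/2}\|f\|_2$. Hence $\mathbb E\,p(g+v)^2\le3^de^{|v|^2/2}\|p\|_2^2$.*

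The first inequality is hypercontractivity [O'D14]. The others follow from it and from Hölder's inequality.

We use *Gaussian cloning*. Let $x\sim\mathcal N(\mu,\sigma^2I)$, and let $g_1,\dots,g_T\sim\gamma$ be independent with average $\bar g$. Then the vectors $x+\sigma\sqrt T(g_l-\bar g)$ are independent $\mathcal N(\mu,\sigma^2TI)$ vectors, and their average is $x$.

### 2.3 Lists of centers

**Fact 3 ([CSV17]).** *Suppose $P\ge\alpha P'$ as measures, where $P'$ is a distribution with mean $\mu$ and covariance at most $2I$. From samples of $P$, in time $\mathrm{poly}(n,1/\alpha)$, one can output $O(1/\alpha)$ points such that, with probability at least $2/3$, one of them is within $O(\sqrt{\log(2/\alpha)/\alpha})$ of $\mu$.*

**Lemma 4.** *Let $L\subset\mathbb R^n$ be finite and $x\sim\mathcal N(\mu,\sigma^2I)$ with $\sigma^2\le2$. With probability at least $1-|L|e^{-\rho^2/16}$, the point of $L$ nearest to $x$ is within $\mathrm{dist}(\mu,L)+\rho$ of $\mu$.*

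We prove Lemma 4 in Appendix B.

## 3 Hardness of SQ learning via bounded corrections

The main result of this section covers both density estimation and recovery of the means.

**Theorem 5.** *Fix $\delta\in(0,1)$ and $C\ge12$. There is $c>0$ such that the following holds for $k\ge2$, sufficiently large $K$, $n\ge K^3$, and $\Delta=C\sqrt{\ln K}$. Consider any SQ algorithm making at most $2^{n^{1/3}}$ queries of tolerance at least $n^{-c\ln K}$.*

*(a) If it outputs a distribution $\widehat M$, then for some Huber-contaminated $k$-mixture $M$ and valid oracle, with high probability*
$$H^2(\widehat M,M)>\tfrac1{20}\min\{1,\sqrt k\,\varepsilon K^{-\delta}\}.$$

*(b) Suppose it outputs at most $2^{n^{1/3}}$ points. For any weights $w$ and set $S$ with $\|w_S\|_2\le\varepsilon K^{-\delta}$, there are a Huber-contaminated mixture with these weights and $\Delta$-separated means, and a valid oracle, such that with high probability no output point is within $\Delta/2$ of any $\mu_i$, $i\in S$.*

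The proof has two ingredients. The first cancels low-degree coefficients, and the second uses the cancellation to hide components.

**Lemma 6.** *For every $F\in L^2(\gamma)$ there is $h$ with $\mathrm{Low}_d[F+h]=0$ and $\|h\|_\infty\le3^d\|\mathrm{Low}_dF\|_2$.*

*Proof.* By Fact 2, the functional $p\mapsto-\langle F,p\rangle$ on polynomials of degree at most $d$ is bounded by $3^d\|\mathrm{Low}_dF\|_2\|p\|_1$. Extend it to $L^1(\gamma)$ by Hahn–Banach, and let $h\in L^\infty(\gamma)$ represent the extension. ∎

**Lemma 7.** *In the setting of Theorem 5, let $b\le k$ and let $a\in\mathbb R_{\ge0}^b$ satisfy $|a|\le\varepsilon K^{-\delta}$. Let $N$ be a measure of mass $1-\varepsilon-\sum_i a_i\ge0$. For each $V\in\mathbb R^{n\times b}$ with orthonormal columns $v_i$, there is a distribution $Q_V$ such that*
$$P_V=N+\sum_i a_i\,\mathcal N(\Delta v_i,I)+\varepsilon Q_V,\qquad P_0=N+\Big(\varepsilon+\sum_i a_i\Big)\gamma$$
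*satisfy the following. For every query $q$ and uniformly random $V$,*
$$\Pr_V\big[\,|\mathbb E_{P_V}q-\mathbb E_{P_0}q|>n^{-c\ln K}\big]\le e^{-\sqrt n/30}.$$

### 3.1 Hiding a set of components (Proof of Lemma 7)

Let $d=\lfloor c_0\ln K\rfloor$, where $c_0>0$ is small enough that $d\le\Delta^2$ and $(9e\Delta^2/d)^d\le K^{2\delta}$. On $\mathbb R^b$, define
$$F(z)=\sum_i a_i\big(e^{\Delta z_i-\Delta^2/2}-1\big).$$
The summands have mean zero and depend on different coordinates. Therefore
$$\|\mathrm{Low}_dF\|_2^2=|a|^2\sum_{j=1}^d\frac{\Delta^{2j}}{j!}\le|a|^2\Big(\frac{e\Delta^2}{d}\Big)^d\le9^{-d}\varepsilon^2.$$

Lemma 6 gives $h$ with $\|h\|_\infty\le\varepsilon$ such that $f=F+h$ has $\mathrm{Low}_df=0$. In particular $\mathbb Eh=0$, so $Q_V=(1+h(V^\top x)/\varepsilon)\gamma$ is a distribution. Put $f_V(x)=f(V^\top x)$. Then $P_V-P_0=f_V\gamma$, and $\|f\|_2^2\le e^{\Delta^2}=K^{C^2}$.

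Let $f_j$ be the normalized Hermite tensors of $f$, so that $\sum_j|f_j|^2=\|f\|_2^2$. The Hermite correlation identity gives
$$\langle f_U,f_V\rangle=\sum_{j>d}\big\langle f_j,(U^\top V)^{\otimes j}f_j\big\rangle\le\|U^\top V\|_{\rm op}^{d+1}K^{C^2}.$$
A coordinate of a uniform unit vector exceeds $s>0$ with probability at most $e^{-ns^2/2}$. For independent uniform $U,V$, a union bound over two $1/4$-nets therefore gives
$$\Pr\big[\|U^\top V\|_{\rm op}>n^{-1/4}\big]\le81^be^{-\sqrt n/8}\le e^{-\sqrt n/10}.$$

Set $\tau=n^{-d/10}$. For large $K$, we have $n^{-(d+1)/4}K^{C^2}\le\tau^2/2$. Let $B=\{V:\langle q,f_V\rangle>\tau\}$ have probability $\pi$. By Cauchy–Schwarz,
$$\pi^2\tau^2\le\big\|\mathbb E_V[1_Bf_V]\big\|_2^2\le\pi^2\tau^2/2+e^{-\sqrt n/10}K^{C^2}.$$
Since $\ln(1/\tau)=O(\ln^2n)$, this gives $\pi\le\frac12e^{-\sqrt n/30}$. Apply the same bound to $-q$, and take $c=c_0/20$. ∎

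### 3.2 From hiding to hardness (Proof of Theorem 5)

Draw $V$ uniformly, and let the oracle answer according to $P_0$ whenever this is valid. By Lemma 7 and a union bound, with high probability the algorithm produces the output it would produce on $P_0$. That output is independent of $V$. It thus suffices to show that each fixed output fails for most $V$.

For (a), take $b=k-1$ and $W=\min\{1/2,\sqrt b\,\varepsilon K^{-\delta}\}$, so that $W\ge K^{-2}$. Set $a_i=W/b$ and $N=(1-\varepsilon-W)\gamma$. The uncontaminated mixture $M$ gives mass at least $W/2$ to
$$E_V=\{x:\ |x|\le2\sqrt n,\ \max_i\langle v_i,x\rangle\ge\Delta/2\}.$$
A fixed $x$ lies in $E_V$ with probability at most $ke^{-\Delta^2/32}\le K^{-7/2}$. By Markov's inequality, with high probability $\widehat M(E_V)\le K^{-3}\le W/8$. In that case
$$H^2(\widehat M,M)\ge\big(\sqrt{W/2}-\sqrt{W/8}\big)^2=W/8,$$
which proves (a).

For (b), take $a_i=(1-\varepsilon)w_i$ for $i\in S$. Put the other components in $N$, with means $2\Delta e_1,4\Delta e_1,\dots$. A fixed point is within $\Delta/2$ of $\Delta v_i$ only if its angle with $v_i$ is at most $30^\circ$. This has probability at most $e^{-3n/8}$, and a union bound finishes the proof. ∎

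## 4 Locating the means via robust implicit moments

In this section we match Theorem 5(b). No separation is assumed.

**Theorem 8.** *For every $\delta>0$ there are a constant $C$ and a $\mathrm{poly}(n,K)$-time algorithm with the following guarantee. Given samples from $P$ with $d_{\rm TV}(P,M)\le\varepsilon$, it outputs a list $L$ of at most $K^3$ points such that, with high probability,*
$$S=\{i:\mathrm{dist}(\mu_i,L)>C\sqrt{\ln K}\}\quad\text{satisfies}\quad\|w_S\|_2\le\varepsilon K^\delta.$$

A *chain* of length $t$ is a sequence of matrices $U_1,\dots,U_t$, each having at most $k$ rows, which are orthonormal. It defines maps
$$\Lambda_0=1,\qquad\Lambda_s=U_s(\Lambda_{s-1}\otimes I_n).$$
Each $\Lambda_s$ has orthonormal rows and can be applied to a rank-one tensor in polynomial time. The *loss* of $u\in\mathbb R^n$ at level $s$ is
$$\ell_s(u)=|(\Lambda_{s-1}\otimes I)u^{\otimes s}|^2-|\Lambda_su^{\otimes s}|^2\ge0.$$
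For $u\ne0$ and $\hat u=u/|u|$, the losses telescope:
$$1-|\Lambda_j\hat u^{\otimes j}|^2=\sum_{s\le j}|u|^{-2s}\ell_s(u).\tag{1}$$

Fix $\delta\in(0,1)$, and set $r=\lceil30/\delta\rceil$ and $\kappa=1/(r\ln(10r))$. The first lemma below constructs a chain with small losses. The second extracts directions from a chain.

**Lemma 9.** *Let $t\le\kappa\ln K$ and $\eta\ge K^{-6}$. Suppose we can sample a measure $\nu$ of mass at most one with*
$$\Big\|\nu-\sum_{i=1}^ka_i\,\mathcal N(u_i,I)^{\otimes2t}\Big\|_1\le\eta,\qquad a_i\ge0,\quad\sum_ia_i\le1.$$
*In time $\mathrm{poly}(n,K)$, without knowing $\eta$, we can find a chain such that, with probability $1-e^{-\Omega(K)}$, for every $s\le t$,*
$$\Big(\sum_{i:|u_i|\le1}a_i^2\,\ell_s(u_i)^2\Big)^{1/2}\le K^\delta\eta.$$

**Lemma 10.** *There are constants $\theta\in(0,1)$ and $C_1$ such that the following holds. Given a chain of length $t=\lfloor\kappa\ln K\rfloor$, we can sample in polynomial time a unit vector $v$ such that $\Pr[\langle v,u\rangle\ge\theta]\ge K^{-C_1}$ for every unit $u$ with $|\Lambda_tu^{\otimes t}|^2\ge1/2$.*

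### 4.1 A chain with small losses (Proof of Lemma 9)

We use the following filter, proved in Appendix B. It assumes nothing about the measure being filtered.

**Proposition 11.** *Let $\nu$ be a samplable measure of mass at most one, let $\psi$ be an efficiently computable map into $\mathbb R^D$, and let $\beta\in(0,1)$. In time polynomial in $D,1/\beta,K$ and the sampling and evaluation times, with probability $1-e^{-K}$, we can find a $[0,1]$-valued function $F$ such that:*

1. *$F=0$ wherever $|\psi|^2>D/\beta$, and $\int F\psi\psi^\top d\nu\preceq(4/\beta)I$;*
2. *$\int(1-F)\,dG\le2B\beta$ for every measure $G$ with $\int\psi\psi^\top dG\preceq BI$.*

*Proof of Lemma 9.* Note that $(10r)^{rt}\le K$. Suppose $\Lambda_{s-1}$ has been constructed. From a sample of $\nu$, take two disjoint blocks $\xi,\xi'$ of $s$ vectors each. Put
$$z=(\Lambda_{s-1}\otimes I)(\xi_1\otimes\cdots\otimes\xi_s).$$
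A prime on a function denotes evaluation at $\xi'$. Let $p_i=\mathcal N(u_i,I)^{\otimes s}$, with expectation $\mathbb E_i$.

Consider polynomials of degree at most $r$ in $z$ as functions of $\xi$. Let $\psi$ be an $L^2(\gamma)$-orthonormal basis of this space. It has at most $(kn+1)^r$ elements. It is computable in polynomial time, since the Gaussian moments of $z$ up to order $2r$ are obtained by multilinearity from those at the previous level.

**Step 1: filter each block.** Apply Proposition 11 to $\psi$ and the $\xi$-marginal $\nu_1$ of $\nu$, with $\beta=K^{-7}$, to obtain $F$. If $|u_i|\le1$, Fact 2 gives $\mathbb E_i\psi\psi^\top\preceq3^{rs}e^{s/2}I\preceq KI$. Hence $\mathbb E_i(1-F)\le2\eta$ for these $i$.

For the analysis only, let $Z$ be the set on which the density of $\sum_ia_ip_i$ is at most twice that of $\nu_1$. Then $\sum_ia_ip_i(Z^c)\le2\eta$. With $\tilde F=F1_Z$, we get
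$$\sum_{i:|u_i|\le1}a_i\,\mathbb E_i(1-\tilde F)\le4\eta.\tag{2}$$

Call $i$ *heavy* if $a_i\ge K^{-7}$. The other components have total weight at most $\eta$. Every heavy $i$, however large $|u_i|$ is, satisfies
$$\mathbb E_i[\tilde F\psi\psi^\top]\preceq\frac2{a_i}\int F\psi\psi^\top d\nu_1\preceq8K^{14}I.$$
Define $\Psi=\psi\otimes\psi'$ and $G=\sum_{i\text{ heavy}}a_i(\tilde Fp_i)\otimes(\tilde Fp_i)$. Each summand is a product measure, so
$$\int\Psi\Psi^\top dG\preceq64K^{28}I\preceq K^{29}I,\qquad\Sigma:=\int zz'^\top dG=\sum_{i\text{ heavy}}a_im_im_i^\top,$$
where $m_i=\mathbb E_i[\tilde Fz]$.

**Step 2: filter the pair.** Apply Proposition 11 to $\Psi$ and $\nu$, with $\beta=K^{-35}$, to obtain $F_2$. Let $\nu_*=FF'F_2\,\nu$, viewed as a measure on $(\xi,\xi')$. We pass from $\nu_*$ to $G$ by four changes:

- replace $\nu$ by the mixture, at cost $\eta$ in total variation norm;
- drop the components that are not heavy, at cost $\eta$;
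- insert $1_Z1_Z'$, at cost $4\eta$;
- remove $F_2$, at cost $2K^{29}K^{-35}\le2\eta$.

Thus $\|\nu_*-G\|_1\le8\eta$.

Let $\|A\|_F=1$ and $p=z^\top Az'$. Under $\gamma$, the vectors $z,z'$ are independent with second moment $I$. So $\|p\|_2=1$, and Fact 2 gives $\|p^r\|_2^2\le(2r)^{2rs}\le K^2$. Since $p^r$ lies in the span of $\Psi$, we have $\int p^{2r}d(\nu_*+G)\le5K^{37}$. By Hölder's inequality and $\eta\ge K^{-6}$,
$$\Big|\int p\,d(\nu_*-G)\Big|\le(8\eta)^{1-\frac1{2r}}(5K^{37})^{\frac1{2r}}\le8\eta K^{22/r}.$$

Each coordinate of $z$ is at most $|\psi|$ in absolute value, and so is polynomially bounded where $F>0$. We can therefore estimate $\int zz'^\top d\nu_*$ to Frobenius error $K^{-6}$. After symmetrizing, we have a matrix $\widehat\Sigma$ with
$$\|\widehat\Sigma-\Sigma\|_F\le9\eta K^{22/r}.$$

**Step 3: project.** Let the rows of $U_s$ be the eigenvectors of $\widehat\Sigma$ for its $k$ eigenvalues of largest absolute value, or all eigenvectors if there are fewer. Put $\Pi=I-U_s^\top U_s$.

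Since $\Sigma$ has rank at most $k$, the Eckart–Young theorem gives $\|\Pi\widehat\Sigma\Pi\|_F\le\|\widehat\Sigma-\Sigma\|_F$. Summing over heavy indices,
$$\sum_ia_i^2|\Pi m_i|^4\le\sum_{i,j}a_ia_j\langle\Pi m_i,\Pi m_j\rangle^2=\|\Pi\Sigma\Pi\|_F^2\le(18\eta K^{22/r})^2.\tag{3}$$

If $|u_i|\le1$, then $\mathbb E_izz^\top\preceq2^sI$, because $(I+u_iu_i^\top)^{\otimes s}\preceq2^sI$. Cauchy–Schwarz gives $|\mathbb E_iz-m_i|^2\le2^s\,\mathbb E_i(1-\tilde F)$. Therefore
$$\ell_s(u_i)=|\Pi\,\mathbb E_iz|^2\le2|\Pi m_i|^2+2^{s+1}\mathbb E_i(1-\tilde F).$$
Use (2) and (3) for the heavy components, and $\ell_s(u_i)\le1$ for the others. The norm in the lemma is then at most
$$36\eta K^{22/r}+2^{s+3}\eta+\eta\le45\eta K^{22/r}\le K^\delta\eta.\qquad∎$$

### 4.2 Directions from a chain (Proof of Lemma 10)

Choose $s\in[t]$ uniformly, and independent standard Gaussian vectors $g_0,g_1,\dots,g_t$ of the appropriate dimensions. Define $y\in\mathbb R^n$ by
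$$\langle y,x\rangle=\big\langle g_0,\ \Lambda_t(g_1\otimes\cdots\otimes g_{s-1}\otimes x\otimes g_{s+1}\otimes\cdots\otimes g_t)\big\rangle.$$
Output $v=y/|y|$.

Fix $u$ as in the lemma. Set $\lambda^2=2e^{4/\kappa}$ and $\theta^2=1/(2\lambda^2)$, and define
$$b_j=\mathrm{tr}\big(\Lambda_t\big[(I+\lambda^2uu^\top)^{\otimes j}\otimes I^{\otimes(t-j)}\big]\Lambda_t^\top\big).$$
Then $0<b_0\le K$ and $b_t\ge\lambda^{2t}/2\ge2^tK$. So some $s$ has $b_s\ge2b_{s-1}$. Condition on choosing this $s$.

First suppose that $g_1,\dots,g_{s-1}$ are shifted by $\lambda u$. Under the shifted law,
$$\mathbb E|y|^2=b_{s-1},\qquad\lambda^2\,\mathbb E\langle y,u\rangle^2=b_s-b_{s-1}\ge\mathbb E|y|^2.$$
Let $E$ be the event $\langle y,u\rangle^2>\theta^2|y|^2$. Its complement contributes at most half of $\mathbb E\langle y,u\rangle^2$. Since $\langle y,u\rangle$ is a Gaussian polynomial of degree at most $t$, Cauchy–Schwarz and Fact 2 give
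$$\tfrac12\mathbb E\langle y,u\rangle^2\le\mathbb E\big[\langle y,u\rangle^21_E\big]\le3^t\,\mathbb E\langle y,u\rangle^2\cdot\Pr[E]^{1/2}.$$
Thus $E$ has shifted probability at least $9^{-t}/4$.

By Fact 2(2), its unshifted probability is at least $e^{-\lambda^2t}81^{-t}/16$. The choice of $s$ costs a factor $t$, and the sign of $\langle y,u\rangle$ costs a factor $2$, by symmetry in $g_0$. The resulting probability is $K^{-O(1)}$. ∎

### 4.3 Improving a list of centers (Proof of Theorem 8)

We first describe how to apply Lemma 9 around each point of a list $L$ with $|L|\le K^3$. Fix $t$ and $R\ge2\sqrt t$.

Clone a sample into $x_0,x_1$, each of variance $2$. Assign the sample to the *cell* of the point $c\in L$ nearest to $x_0$. Clone $x_1$ into $2t$ vectors, and add independent noise to raise their variances to $R^2$. Then subtract $c$ and divide by $R$. Let $\nu_{c,R}$ be the law of the result restricted to cell $c$, without renormalizing.

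If the samples came from $M$, independence of $x_0$ and $x_1$ within each component would make this measure equal to
$$\sum_ia_{ic}\,\mathcal N\Big(\frac{\mu_i-c}R,I\Big)^{\otimes2t},\qquad a_{ic}=w_i\Pr[\text{cell }c\mid\text{component }i].$$
The laws of $(x_0,x_1)$ under $P$ and $M$ differ by at most $2\varepsilon$ in total variation norm. Let $\eta_c$ be the part of this difference in cell $c$, plus $K^{-6}$. Then Lemma 9 applies to $\nu_{c,R}$ with parameter $\eta_c$, and
$$\sum_{c\in L}\eta_c\le2\varepsilon+K^{-3}\le3\varepsilon.\tag{4}$$

For $\rho\ge10\sqrt{\ln K}$, call $(i,c)$ *near* if $|\mu_i-c|\le\mathrm{dist}(\mu_i,L)+\rho$. Lemma 4 gives
$$\sum_{c:\ (i,c)\text{ not near}}a_{ic}\le w_iK^{-3}.\tag{5}$$

**Initialization.** In the analysis we *discard* certain components, and show that all others are located. Write $\min(P,M)=\chi M$ with $0\le\chi\le1$. Discard $i$ if $w_i<K^{-2}$, or if $\chi$ has mean less than $3/4$ under $\mathcal N(\mu_i,I)$. The discarded weights have $\ell_2$ norm at most $K^{-3/2}+4\varepsilon\le5\varepsilon$.

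For every remaining $i$, we have $P\ge w_i\chi\,\mathcal N(\mu_i,I)$. After normalization, this last measure has second moment at most $\frac43I$ about $\mu_i$. Repeat Fact 3 $O(\log K)$ times with $\alpha=K^{-2}/2$. With high probability, this gives at most $K^3$ points, with one within $K^2/2$ of each remaining mean.

**One round.** Let $t=\lfloor\kappa\ln K\rfloor$.

1. For each $c\in L$ and each scale $R\in\{2\sqrt t,4\sqrt t,8\sqrt t,\dots\}$ up to $4K^2$, compute a chain from $\nu_{c,R}$.
2. From each chain, draw $K^{C_1+1}$ directions $v$ using Lemma 10. Let $L^+$ consist of $L$ and all the points $c+\theta Rv/2$.
3. Draw $K^3$ fresh samples. Replace $L$ by the set of their nearest points in $L^+$.

Since $|L^+|\le K^{C_1+5}$, we may fix $\rho=O(\sqrt{\ln K})$ with $\rho\ge10\sqrt{\ln K}$ and $|L^+|e^{-\rho^2/16}\le K^{-3}$.

Consider a near pair $(i,c)$ with $i$ not discarded, and put $d=|\mu_i-c|$. The recurrence (6) below ensures inductively that $d\le K^2$. If $d\ge\sqrt t$, fix a scale with $R/2\le d\le R$, and let $u=(\mu_i-c)/R$. Say that the pair *fails* if the corresponding chain has $|\Lambda_t\hat u^{\otimes t}|^2<1/2$. Pairs with $d<\sqrt t$ never fail.

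By (1), failure implies $\sum_s\ell_s(u)\ge4^{-t}/2$. Sum the bound of Lemma 9 over levels and scales, and use $4^t\le K^{1/r}$. For each $c$ this gives
$$\Big(\sum_{i:\ (i,c)\text{ fails}}a_{ic}^2\Big)^{1/2}\le K^{2\delta}\eta_c.$$
Discard $i$ if all its near pairs fail. By (5), such an $i$ has $w_i\le2\sum_{c:(i,c)\text{ fails}}a_{ic}$. By the triangle inequality in $\ell_2$ and (4), the weights discarded in this round have norm at most $6K^{2\delta}\varepsilon$.

Every remaining $i$ has a near pair that does not fail. If $d<\sqrt t$, then $\mathrm{dist}(\mu_i,L^+)\le\rho$. Otherwise, except with probability $e^{-\Omega(K)}$, some sampled direction has $\langle v,\mu_i-c\rangle\ge\theta d$. For this direction,
$$|\mu_i-c-\theta Rv/2|^2\le d^2-\theta^2Rd+\theta^2R^2/4\le(1-\theta^2/2)d^2.$$

By Lemma 4, each sample in step 3 selects a point within $\mathrm{dist}(\mu_i,L^+)+\rho$ of $\mu_i$ with probability at least $w_i(3/4-K^{-3})\ge K^{-2}/2$. Hence, except with probability $e^{-\Omega(K)}$,
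$$\mathrm{dist}(\mu_i,L_{\rm new})\le(1-\theta^2/4)\,\mathrm{dist}(\mu_i,L)+2\rho.\tag{6}$$

After $O(\log K)$ rounds, every remaining mean is within $1+8\rho/\theta^2$ of the list. The discarded weights have norm at most $K^{3\delta}\varepsilon$. Replacing $\delta$ by $\delta/3$ proves the theorem. ∎

## 5 Density estimation via square roots

We now prove the main algorithmic result.

**Theorem 12.** *For every $\delta>0$ there is a $\mathrm{poly}(n,K)$-time algorithm with the following guarantee. Given samples from $P$ with $d_{\rm TV}(P,M)\le\varepsilon$ for a $k$-mixture $M$, it outputs a polynomial-time sampler for a distribution $\widehat M$ such that, with high probability,*
$$H^2(\widehat M,M)\le\sqrt k\,\varepsilon K^\delta.$$

Run Theorem 8 to obtain $L$, and let $R=(C+10)\sqrt{\ln K}$. Set $t=\lfloor\kappa'\ln K\rfloor$, where the constant $\kappa'\in(0,\kappa]$ is small enough that $R^2\ge4t$ and $(eR^2/4t)^t\le K^\delta$. Then
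$$(R^2/4)^s/s!\le K^\delta\qquad\text{for all }s\le t.\tag{7}$$

For each $c\in L$, compute a chain from $\nu_{c,R}$ as in Section 4.3. Extend it to higher orders by setting $\Lambda^{(0)}=1$ and
$$\Lambda^{(mt+s)}=\Lambda_t^{\otimes m}\otimes\Lambda_s\qquad(1\le s\le t).$$
We suppress the dependence on $c$. We use orders up to $J=\lceil R^2+2\ln K\rceil$. Since $J/t=O(1)$, these matrices have $\mathrm{poly}(K)$ orthonormal rows.

Clone each sample into $T=\lceil KJ^2\rceil$ vectors $Y_1,\dots,Y_T$. Let $\tilde P$ and $\tilde M$ be the resulting laws, so that
$$\tilde M=\sum_iw_i\gamma_{\mu_i},\qquad\gamma_x:=\mathcal N(x,TI)^{\otimes T}.$$
For $c\in L$, put $\xi_l=(Y_l-c)/\sqrt T$. Let $\Phi_c$ be the concatenation of the vectors
$$\Phi_c^{(j)}=\binom Tj^{-1/2}\sum_{l_1<\dots<l_j}\Lambda^{(j)}(\xi_{l_1}\otimes\cdots\otimes\xi_{l_j}),\qquad0\le j\le J.$$

The coordinates of $\Phi_c$ are orthonormal under $\gamma_c$. They are also computable in polynomial time. Indeed, for $j=mt+s$, the unnormalized sums $Z_{j,l}$ over indices at most $l$ obey
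$$Z_{j,l}=Z_{j,l-1}+(I\otimes U_s)(Z_{j-1,l-1}\otimes\xi_l).$$

Our hypothesis class is the following convex set of probability densities:
$$\mathcal F=\Big\{\sum_{c\in L}\gamma_c\,\Phi_c^\top A_c\Phi_c\ :\ A_c\succeq0,\ \sum_c\mathrm{tr}A_c=1\Big\}.$$
Let $D=\mathrm{poly}(K)$ be the total number of coordinates of all the $\Phi_c$. Let $h_\circ\in\mathcal F$ correspond to $A_c=I/D$. Then $h_\circ>0$, and every $h\in\mathcal F$ satisfies $h\le Dh_\circ$.

Theorem 12 follows from an approximation lemma and a fitting lemma.

**Lemma 13.** *With high probability, some $h^*\in\mathcal F$ has $H^2(\tilde M,h^*)\le\sqrt k\,\varepsilon K^{3\delta}$.*

**Lemma 14.** *In time $\mathrm{poly}(n,K)$ we can find $\hat h\in\mathcal F$ such that, with high probability, $H^2(\tilde M,\hat h)=O(H^2(\tilde M,h^*)+\varepsilon)$ for every $h^*\in\mathcal F$.*

*Proof of Theorem 12.* Diagonalizing the matrices $A_c$ writes $\hat h$ as a mixture of densities $\gamma_cp^2$. Here $p$ is a polynomial of degree at most $J$ with unit norm under $\gamma_c$.

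Sample each such density by rejection from $\gamma_c$, capping $p^2$ at $9^JK=\mathrm{poly}(K)$. Since $\mathbb E_{\gamma_c}p^4\le9^J$, the cap removes mass at most $1/K$. Polynomially many trials therefore give a sampler within total variation $O(1/K)$ of $\hat h$.

Finally, output the average of the $T$ sampled vectors. Averaging maps $\tilde M$ to $M$ and does not increase Hellinger distance. Replacing $\delta$ by $\delta/4$ completes the proof. ∎

### 5.1 Approximating square roots (Proof of Lemma 13)

Fix $(i,c)$ with $|\mu_i-c|\le R$. Set $u=(\mu_i-c)/R$ and $\lambda=R^2|u|^2/4$. The function $f=\sqrt{\gamma_{\mu_i}/\gamma_c}$ has unit norm under $\gamma_c$. Let $\vartheta_{ic}=\mathbb E_{\gamma_c}[f\Phi_c]$, so $|\vartheta_{ic}|\le1$. We claim that
$$1-|\vartheta_{ic}|^2\le\frac1K+JK^\delta\sum_{s\le t}\ell_s(u).\tag{8}$$

This is immediate if $u=0$. Otherwise, $f\gamma_c$ is $e^{-\lambda/2}$ times the law under which the $\xi_l$ are independent $\mathcal N(\sqrt{\lambda/T}\,\hat u,I)$ vectors. Therefore
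$$|\vartheta_{ic}|^2=\sum_{j\le J}\pi_j\,|\Lambda^{(j)}\hat u^{\otimes j}|^2,\qquad\pi_j=e^{-\lambda}\binom Tj\Big(\frac\lambda T\Big)^j.$$

Let $X$ be Poisson with mean $\lambda$. For $j\le J$, the ratio $\pi_j/\Pr[X=j]$ lies in $[1-\frac1{2K},1]$. Also $\Pr[X>J]\le e^\lambda2^{-J}\le\frac1{2K}$. Hence
$$\sum_{j\le J}\pi_j\ge1-\frac1K,\qquad\sum_{s\le j\le J}\pi_j\le\mathbb E\binom Xs=\frac{\lambda^s}{s!}.$$
Applying (1) to each tensor factor of $\Lambda^{(j)}$ gives
$$1-|\Lambda^{(j)}\hat u^{\otimes j}|^2\le J\sum_{s\le\min(j,t)}|u|^{-2s}\ell_s(u).$$
Multiply by $\pi_j$ and sum over $j$. Since $|u|^{-2s}\lambda^s=(R^2/4)^s$, inequality (7) yields (8).

We now sum over pairs. By Theorem 8, Cauchy–Schwarz and (5), the pairs with $|\mu_i-c|>R$ have total weight at most $\sqrt k\,\varepsilon K^\delta+K^{-3}$. For the other pairs, Lemma 9 and Cauchy–Schwarz give, for each $c$ and $s$,
$$\sum_{i:|\mu_i-c|\le R}a_{ic}\,\ell_s\Big(\frac{\mu_i-c}R\Big)\le\sqrt k\,K^\delta\eta_c.$$
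Together with (4) and (8), this shows that
$$\sum_{(i,c):|\mu_i-c|\le R}a_{ic}|\vartheta_{ic}|^2\ge1-\tfrac12\sqrt k\,\varepsilon K^{3\delta}.$$

Summing over the same pairs, the function $\sum a_{ic}\gamma_c\langle\vartheta_{ic},\Phi_c\rangle^2$ has mass at most one. Add a multiple of $h_\circ$ to obtain $h^*\in\mathcal F$. Pointwise Cauchy–Schwarz gives
$$\int\sqrt{\tilde Mh^*}\ \ge\ \sum a_{ic}\int\sqrt{\gamma_{\mu_i}\gamma_c}\,\langle\vartheta_{ic},\Phi_c\rangle\ =\ \sum a_{ic}|\vartheta_{ic}|^2.$$
The lemma follows because $H^2(\tilde M,h^*)=2-2\int\sqrt{\tilde Mh^*}$. ∎

### 5.2 Robustness of maximum likelihood (Proof of Lemma 14)

Let $\alpha=1/K$. We first find $h\in\mathcal F$ such that $q=h+\alpha h_\circ$ satisfies
$$\mathbb E_{\tilde P}[h'/q]\le1+3\alpha\qquad\text{for all }h'\in\mathcal F.\tag{9}$$

Start from $h=h_\circ$. The left side of (9) is linear in the matrices defining $h'$. Its coefficients are expectations of functions bounded by $D/\alpha$. So polynomially many fresh samples estimate it to within $\alpha$, uniformly over $\mathcal F$, and an eigenvector computation maximizes the estimate.

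If the estimated maximum is at most $1+2\alpha$, stop. Otherwise the maximizer $h'$ has $\mathbb E_{\tilde P}[h'/q]\ge1+\alpha$. In that case, replace $h$ by $h+\beta(h'-h)$, where $\beta=\alpha^3/(2D^2)$.

The function $y=(h'-h)/q$ has $|y|\le D/\alpha$ and $\mathbb E_{\tilde P}y\ge\alpha$. So the update increases $\mathbb E_{\tilde P}\ln(q/h_\circ)$ by
$$\mathbb E_{\tilde P}\ln(1+\beta y)\ge\beta\alpha-\beta^2D^2/\alpha^2=\beta\alpha/2.$$
This potential lies between $\ln\alpha$ and $\ln(D+1)$. The procedure thus reaches (9) in polynomially many steps. Output $\hat h=q/(1+\alpha)\in\mathcal F$.

Let $g$ be the density of $\min(\tilde P,\tilde M)$. Then $\int g\ge1-\varepsilon$ and $H^2(g,\tilde M)\le\varepsilon$. Put $m=\sqrt{gh^*}$, so that
$$2\int m\ge2-\varepsilon-H^2(g,h^*).$$
Since $g\le\tilde P$, condition (9) gives $\int m^2/q\le1+3\alpha$. Consequently,
$$H^2(m,q)\le\int\frac{(m-q)^2}q=\int\frac{m^2}q-2\int m+1+\alpha\le4\alpha+\varepsilon+H^2(g,h^*).$$

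Moreover, $H(g,m)\le H(g,h^*)$, because $m$ lies pointwise between $g$ and $h^*$. Also $H(g,h^*)\le\sqrt\varepsilon+H(\tilde M,h^*)$ and $H^2(q,\hat h)\le\alpha\le\varepsilon$. The triangle inequality along $\tilde M,g,m,q,\hat h$ proves the lemma. ∎

## References

- [ABH+18] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. NeurIPS 2018.
- [BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
- [BDJ+22] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.
- [BKS15] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
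- [DBT+24] D. Dmitriev, R.-D. Buhai, S. Tiegel, A. Wolters, G. Novikov, A. Sanyal, D. Steurer, F. Yang. Robust mixture learning when outliers overwhelm small groups. arXiv:2407.15792.
- [DFT+15] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA 2015.
- [DK20] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.
- [DK23] I. Diakonikolas, D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge, 2023.
- [DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. COLT 2021.
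- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
- [HL18] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
- [HSSV22] D. Hsu, C. Sanford, R. Servedio, E. Vlatakis-Gkaragkounis. Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. arXiv:2202.05096.
- [KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
- [Lin83] B. Lindsay. The geometry of mixture likelihoods: a general theory. Annals of Statistics, 1983.
- [LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
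- [LM21] A. Liu, A. Moitra. Settling the robust learnability of mixtures of Gaussians. STOC 2021.
- [MBR20] U. Marteau-Ferey, F. Bach, A. Rudi. Non-parametric models for non-negative functions. NeurIPS 2020.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- [OZ18] R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. RANDOM 2018.

## A Discussion

### A.1 The exponent in the lower bound

Under Huber contamination, time $(nK)^{O(\log K)}$ suffices for squared Hellinger error $O(\varepsilon)$. In this time, list-decodable Gaussian mean estimation [DK23, Theorem 6.12] locates every mean of weight at least $K^{-2}$ to within $O(\sqrt{\log K})$.

Use that list in Section 5, and take every $\Lambda^{(j)}$ to be the identity. All losses vanish and $D=(nK)^{O(\log K)}$. The proof of Lemma 13 then gives error $O(1/K)$, and Lemma 14 gives $O(\varepsilon)$. So the exponent $\Omega(\log K)$ in Theorem 5 matches this running time up to a constant factor.

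### A.2 Scope of the results

Apart from the initial call to Fact 3, our algorithms can be implemented with polynomially many queries of inverse-polynomial tolerance. For step 3 of Section 4.3, one estimates the Voronoi masses and samples from the estimates. When all means have norm at most $K^2/2$, as in our hard instances, the initial list $\{0\}$ suffices. For these mixtures, the upper and lower bounds therefore match within the SQ model.

The hypothesis in Theorem 12 is a sampler and need not be a $k$-mixture. The degree of the polynomial running time grows as $\delta\to0$. In total variation, we determine the breakdown point $k^{-1/2}$ but not the rate below it. That rate lies between $\sqrt k\,\varepsilon$ and its square root, up to factors $K^\delta$.

## B Supporting proofs

### B.1 Nearest centers (Proof of Lemma 4)

Let $c^*\in L$ be closest to $\mu$. Except with probability $|L|e^{-\rho^2/16}$, every $c\in L$ satisfies $\langle x-\mu,c-c^*\rangle\le\frac\rho2|c-c^*|$. If $c$ is nearest to $x$, then
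$$|\mu-c|^2-|\mu-c^*|^2\le2\langle x-\mu,c-c^*\rangle\le\rho\,\big(|\mu-c|+|\mu-c^*|\big).$$
This implies $|\mu-c|\le|\mu-c^*|+\rho$. ∎

### B.2 The filter (Proof of Proposition 11)

Start with $A=0$, and maintain
$$F=\mathbf 1\{|\psi|^2\le D/\beta\}\,e^{-\psi^\top A\psi}.$$
Using fresh samples, estimate $\int F\psi\psi^\top d\nu$ to operator-norm error $1/\beta$. The integrand is bounded by $D/\beta$, so polynomially many samples suffice. If the estimate has an eigenvalue above $3/\beta$, with unit eigenvector $v$, add $(\beta/D)vv^\top$ to $A$ and repeat. Otherwise stop, at which point property 1 holds.

At each update, $\int F\langle v,\psi\rangle^2d\nu\ge2/\beta$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, the update reduces $\int F\,d\nu$ by at least $1/D$. There are therefore at most $D$ updates, and $\mathrm{tr}A\le\beta$. Finally,
$$1-F\le(\beta/D)|\psi|^2+\psi^\top A\psi.$$
Integrating against $G$ gives property 2. ∎
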